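# The Limits of Stochastic Feature Sampling for ℓ₁-regularized Loss Minimization with Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods for ℓ₁-regularized loss minimization that, like stochastic coordinate descent, read one randomly drawn feature per iteration. Let $d$ be the number of features, $B$ a bound on the ℓ₁ norm of the solution, and $\epsilon$ the accuracy. Put $\kappa=B^2/\epsilon$ for the squared and logistic losses and $\kappa=B^2/\epsilon^2$ for the absolute loss. Suppose that a method keeps $S\ge\log_2 d$ bits between iterations and draws no feature with probability above $c/(S\kappa^4)$, where $c$ is a small constant. We prove that, for small $\epsilon$, large $\kappa$ and sufficiently many examples, it needs $\Omega(d\kappa^{1/3})$ iterations. The method may see the whole column it draws, compute without limit, and adapt its sampling distribution. The bound is tight up to a constant factor whenever the memory can hold a large enough constant times $\kappa$ columns. The main tool shows that a sampler with small memory hardly notices the deletion of a typical feature, even if it would have drawn that feature many times.

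**Keywords:** L1 regularization, coordinate descent, lower bounds, memory, sparsity

## 1. Introduction

We ask how many iterations are needed to solve

$$\min_{\mathbf w\in\mathbb R^d}\;P(\mathbf w)=C(\mathbf w)+\lambda\|\mathbf w\|_1,\qquad C(\mathbf w)=\frac1m\sum_{i=1}^m L(\langle\mathbf w,\mathbf x_i\rangle,y_i),\tag{1}$$

when each iteration reads one random column of the data matrix. Here $\mathbf x_i\in[-1,1]^d$, $\lambda>0$, and $L$ is non-negative and convex in its first argument. Our examples are the squared loss $\frac12(a-y)^2$, the logistic loss $\log(1+e^{-ya})$ and the absolute loss $|a-y|$. We write $\mathbf w^\star$ for a minimizer and $P^\star$ for the minimum. A vector $\mathbf w$ is $\epsilon$-accurate if $P(\mathbf w)\le P^\star+\epsilon$.

Shalev-Shwartz and Tewari (2011) analyzed stochastic coordinate descent (SCD), which draws the column uniformly. For a $\beta$-smooth loss, they showed that

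$$O\!\left(\frac{d\,(\beta\|\mathbf w^\star\|_2^2+P(\mathbf 0))}{\epsilon}\right)\tag{2}$$

iterations give expected accuracy $\epsilon$. Their Lemma 5 is a lower bound of $\Omega(B^2/\epsilon)$ iterations for the version with a constraint $\|\mathbf w\|_1\le B$. It counts the non-zeros that an accurate solution must have. It does not charge for finding them, and so it does not grow with $d$.

A strong lower bound needs some restriction, because a method can store the entire matrix after $O(d\log d)$ draws. The usual restriction lets the method see only derivatives, and often also prescribes how it combines them. We let the method see the data and restrict its memory. This is the setting of footnote 3 of Shalev-Shwartz and Tewari (2011), which follows Langford et al. (2009): sparsity is wanted because a dense vector does not fit in memory.

Suppose that $\|\mathbf w^\star\|_1\le B$, and define

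$$\kappa=\begin{cases}B^2/\epsilon&\text{for the squared and logistic losses,}\\ B^2/\epsilon^2&\text{for the absolute loss.}\end{cases}\tag{3}$$

Consider a method that keeps $S\ge\log_2d$ bits between iterations and whose sampling probabilities never exceed $p$. Theorem 3 shows that if $pS\le c/\kappa^4$, the method needs

$$\Omega\big(d\,\kappa^{1/3}\big)\tag{4}$$

iterations. The theorem assumes that $\epsilon$ and $1/\kappa$ are below a universal constant and that $m\ge\mathrm{poly}(\kappa/\epsilon)\log d$. Each iteration reads $m$ entries, so the number of data accesses is $\Omega(md\kappa^{1/3})$.

For uniform sampling, the condition allows $cd/\kappa^4$ bits of memory. It also allows strongly adaptive rules. At every iteration, a method may use its memory to select any set of at least $S\kappa^4/c$ features and draw uniformly from that set.

For the two smooth losses, the same instances give the lower bound $\Omega(dD/\sqrt\epsilon)$ when $\|\mathbf w^\star\|_2\le D$. Within this class of methods, the factor $\|\mathbf w^\star\|_2^2/\epsilon$ in (2) can therefore be improved at most to its square root. Theorem 4 matches (4), with no logarithmic factor, using uniform sampling and $O(\kappa)$ stored columns.

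The lower bound does not cover deterministic orders, random reshuffling, or memory of order $d$. Nor does it cover methods that sample examples, such as the SMIDAS algorithm of Shalev-Shwartz and Tewari (2011). We have not optimized the constants or the exponent 4.

### 1.1 Related Work

Earlier results supply the hard objective and the exponent $1/3$. The new part is a proof of (4) for methods that read the data and may draw every feature polynomially many times.

#### 1.1.1 Lower Bounds for Coordinate and Oracle Methods

Accelerated coordinate descent replaces the coefficient of $d$ in (2) by its square root (Fercoq and Richtárik, 2015). Lower bounds for randomized coordinate methods are known under span or zero-respecting assumptions (Hannah et al., 2019; Lobanov, 2026).

Oracle bounds with the exponents in (4) were proved for gradients by Guzmán and Nemirovski (2015), and for matrix-vector products by Kornowski and Shamir (2024) and Wu and Fang (2026). The closest in form is the $\Omega(N\epsilon^{-2/3})$ bound of Carmon et al. (2021) for minimizing a maximum of $N$ functions, which hides a chain among those functions. All these arguments rely on the oracle concealing the instance, whereas our methods can see every column. Chen and de Wolf (2021) do allow direct access and prove that the Lasso needs $\tilde\Omega(d/\epsilon^2)$ entry queries, but a bound of that type cannot exceed one reading of the matrix.

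Our hard objective is a version of the path quadratic of Nesterov (2004).

#### 1.1.2 Cubic Rates for ℓ₁ Problems

With full gradients and Euclidean smoothness, rates of order $T^{-3}$ over the ℓ₁ ball, up to logarithms, are due to Ouyang (2026) for quadratics and to Martínez-Rubio et al. (2026) and Loginov et al. (2026) in general. Karmarkar et al. (2026) obtain the corresponding exponent for matrix games. Our algorithm uses the familiar fully corrective step (see Shalev-Shwartz et al., 2010). We include it to show that (4) is attained inside the model of the lower bound.

#### 1.1.3 Computation with Bounded Memory

Shamir (2014) and Steinhardt and Duchi (2015) prove memory lower bounds for learning from fresh examples. For repeated passes in a fixed order, the standard tool is pointer chasing (Nisan and Wigderson, 1993), which Chakrabarti et al. (2008) extend to randomly partitioned inputs. These reductions give each input item to one player. Sampling with replacement has no such partition, since each feature recurs at unrelated times.

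The closest model is the random-query model of Raz and Zhan (2020) and Dinur (2024). They bound the product of time and space in terms of sensitivity and total influence. We take from this line of work the idea that a small memory cannot record which indices were drawn. Their time bounds decay as the memory grows, while (4) holds unchanged for a fixed $\kappa$ up to memory linear in $d$. We combine a deletion lemma for adaptive sampling with a hybrid argument in the style of Bennett et al. (1997).

## 2. A Lower Bound for Feature Sampling

An *$(S,p)$-method* is any procedure of the following form.

> **Algorithm 1** Generic $(S,p)$-method
>
> initialize $M\in\{0,1\}^S$
> **for** $t=1,\dots,T$ **do**
>   draw $j\in[d]$ from a distribution $q_t(\cdot\mid M)$ whose probabilities are at most $p$
>   read the column $(x_{1,j},\dots,x_{m,j})$
>   replace $M$ by an $S$-bit function of $t$, $M$, $j$ and the column
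> **end for**
> output a function of $M$

The distributions and functions are arbitrary, and the functions may be randomized. All of them may depend on the labels and on $m,d,\lambda,B,\epsilon$. The memory bound applies only between iterations. For example, a finite-precision implementation of SCD has this form, with $p=1/d$, as long as its non-zero weights and its $m$ predictions fit in $S$ bits.

We first show that deleting a typical feature has little effect on such a method. We then deduce that it must follow a hidden path one edge at a time. Finally, we encode the path in (1).

### 2.1 Deleting a Feature

A *sampler* is a Markov chain $\omega_0,\dots,\omega_T$ on a finite set $\Omega$ with the following form. At step $t$ it draws $j_t\in[d]$ from $q_t(\cdot\mid\omega_{t-1})$. It then draws $\omega_t$ from a law that depends on $(t,\omega_{t-1},j_t)$.

To *delete* an index $a$ is to condition every $q_t(\cdot\mid\omega)$ on $j_t\ne a$. We write $\omega_T^{(a)}$ for the final state after this change, and $\mathrm{TV}$ for the total variation distance between laws.

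**Lemma 1** *Consider a sampler with $\log|\Omega|\le\Lambda$ whose sampling probabilities are at most $p$, where $\Lambda\ge1$ and $p\Lambda\le1/4$. For every non-empty $J\subseteq[d]$,*

$$\frac1{|J|}\sum_{a\in J}\mathrm{TV}\big(\omega_T,\omega_T^{(a)}\big)\le13\sqrt{\frac{T+d}{|J|}}\;(p\Lambda)^{1/4}.$$

**Proof** Divide time into windows of $\ell=\lfloor\sqrt{\Lambda/p}\rfloor$ steps, the last of which may be shorter. All expectations refer to the sampler without deletion.

*One window.* Fix a window and its initial state, and let $\omega'$ be its final state. Let $I_a$ indicate that $a$ is drawn in the window. Let $Y_a=\sum_tq_t(a\mid\omega_{t-1})$, where $t$ ranges over the window. Then $Y_a\le p\ell\le1/2$ and $\sum_aY_a\le\ell$, so

$$\sum_aY_a^2\le p\ell^2\le\Lambda.\tag{5}$$

For $x\in\Omega$, put $h_a(x)=\mathbb E[I_a\mid\omega'=x]$, with $h_a(x)=0$ if $x$ has probability zero. We first bound $V=\sum_a\mathbb E\,h_a(\omega')^2$. Define

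$$F_x=\sum_th_{j_t}(x)-2\sum_aY_ah_a(x).$$

Since $e^z\le1+2z$ on $[0,1]$, for each fixed $x$ we have

$$\mathbb E\big[e^{h_{j_t}(x)}\mid\text{past}\big]\le\exp\Big(2\sum_aq_t(a\mid\omega_{t-1})h_a(x)\Big).$$

Hence $\mathbb Ee^{F_x}\le1$, and Jensen's inequality gives

$$\mathbb EF_{\omega'}\le\log\sum_{x\in\Omega}\mathbb Ee^{F_x}\le\Lambda.$$

On the other hand, $\mathbb E\sum_th_{j_t}(\omega')\ge\mathbb E\sum_aI_ah_a(\omega')=V$. Using $2Yh\le h^2/2+2Y^2$ and (5), we get $V\le\Lambda+V/2+2\Lambda$. Thus $V\le6\Lambda$.

Deleting $a$ multiplies the probability of a trajectory in the window by

$$U_a=\frac{1-I_a}{\prod_t\big(1-q_t(a\mid\omega_{t-1})\big)}.$$

The denominator lies in $[1-Y_a,1]$, so $|U_a-1|\le I_a+2Y_a$. The likelihood ratio of the final state is $Z_a=\mathbb E[U_a\mid\omega']$. It has mean one and satisfies

$$\sum_a\mathbb E(Z_a-1)^2\le2V+8\sum_a\mathbb EY_a^2\le20\Lambda.\tag{6}$$

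*All windows.* Let $Z_{a,r}$ be this ratio for window $r$, given the state at the start of that window. Put $D_a=\sum_r\mathbb E(Z_{a,r}-1)^2$. There are at most $2T\sqrt{p/\Lambda}+1$ windows. Also $p\ge1/d$, so $\Lambda\le dp\Lambda\le d\sqrt{p\Lambda}$. Therefore (6) gives

$$\sum_aD_a\le40(T+d)\sqrt{p\Lambda}.\tag{7}$$

Fix $a$. The partial products of the $Z_{a,r}$ form a martingale. Its last value $\Pi$ is the likelihood ratio of the sequence of states at window boundaries. Let $\tilde\Pi$ be the last value of this martingale when it is stopped on first exceeding 2. Orthogonality of the increments gives $\mathbb E(\tilde\Pi-1)^2\le4D_a$. Consequently,

$$\mathrm{TV}\big(\omega_T,\omega_T^{(a)}\big)\le\mathbb E(1-\Pi)_+\le\mathbb E(1-\tilde\Pi)_++\mathbb P[\tilde\Pi>2]\le\mathbb E|\tilde\Pi-1|\le2\sqrt{D_a}.$$

Average over $J$ and apply the Cauchy-Schwarz inequality and (7). ■

The lemma needs no randomness in the data, since the sampler's transitions may depend on an entire fixed data set. We can therefore compare two runs *conditionally on all the data*. Their distance then cannot grow when both go on to read the same data again.

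### 2.2 Following a Path

Fix $R\ge2$ and $d\ge4R^2$, and put $N=\lfloor d/(2R^2)\rfloor$. Consider directed graphs that are vertex-disjoint unions of

- one *main path* of $R$ edges, starting at vertex $0$, and
- $N$ *decoy paths* of each length $1,\dots,R-1$.

Such a graph has at most $d/2$ edges. Its vertex set is $\{0,\dots,n\}$, where $n\le d$ is determined by $R$ and $N$.

A *path array* has $d$ positions. Each edge of such a graph is written as a pair (tail, head) in exactly one position, and the other positions are blank. We draw the array $E$ uniformly from all path arrays, so both the vertex names and the positions are random. Let $a_1,\dots,a_R$ be the positions of the edges of the main path, in order. An $(S,p)$-method runs on $E$ as in Algorithm 1, reading the entry $E_j$ in place of column $j$.

**Theorem 2** *There is a universal constant $c_0>0$ with the following property. Suppose that $S\ge\log_2d$, $pS\le c_0R^{-11}$ and $1\le K<R$. If an $(S,p)$-method runs for $T\le Kd/200$ iterations and outputs a list of at most $Q$ positions, then*

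$$\mathbb P[\text{the list contains }a_{K+1}]\le\frac1{10}+\frac{2R^2Q}{d}.$$

**Proof** Put $\tau_0=0$. For $1\le i\le K$, let $\tau_i$ be the first time after $\tau_{i-1}$ at which $a_i$ is drawn, or $\infty$ if there is none.

For $1\le k\le K$, define an experiment $H_k$ as follows. The method runs on $E$, but for each $2\le i\le k$ the position $a_i$ is *forbidden* at all times $t\le\tau_{i-1}$. Each draw is conditioned to avoid the currently forbidden positions. Whether $t\le\tau_{i-1}$ is known before draw $t$, so this is well defined. Since $Rp\le1/2$, the conditioned probabilities are at most $2p$. The real experiment is $H_1$. The *outcome* of an experiment consists of $E$, the final memory, and $\tau_1,\dots,\tau_K$.

For $2\le k\le K+1$, let $\mathcal C_k$ be the run under the rules of $H_{k-1}$, frozen at time $\tau_{k-1}$ *after drawing $a_{k-1}$ but before reading it*. Once frozen, it makes uniform draws and ignores them. Its state consists of the memory and those of $\tau_1,\dots,\tau_{k-1}$ that have occurred. For a fixed array and fixed $a_1,\dots,a_{k-1}$, it is a sampler with

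$$\log|\Omega|\le S+R\log(T+1)\le3RS.$$

This sampler never reads position $a_{k-1}$. Indeed, that position is forbidden up to time $\tau_{k-2}$, and drawing it later freezes the run.

We will apply Lemma 1 with $\Lambda=3RS$, probabilities at most $2p$, and sets of size $|J|\ge d/(2R^2)$. Since $T+d\le2Rd$, its bound is at most

$$\delta=26R^{3/2}(6pRS)^{1/4}.$$

We choose $c_0$ so small that the lemma applies and

$$R\delta=26\,(6pSR^{11})^{1/4}\le1/50.\tag{8}$$

*Step 1: for $2\le k\le K$, the outcomes of $H_{k-1}$ and $H_k$ are at distance at most $\delta$.*

Condition on the array with the head of the edge at $a_{k-1}$ erased. This determines $a_1,\dots,a_{k-1}$ and the sampler $\mathcal C_k$. Without that edge, the graph has exactly $N+1$ components that avoid vertex $0$ and are paths of length $R-k+1$. The erased head can be the first vertex of any one of them, and these completions are equally likely. Hence $a_k$ is uniform on a known set $J$ of $N+1\ge d/(2R^2)$ positions.

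Up to the freezing time, $H_{k-1}$ is $\mathcal C_k$, and $H_k$ is $\mathcal C_k$ with $a_k$ deleted. By Lemma 1, the two joint laws of $E$ and the sampler's final state are at distance at most $\delta$. After the freezing time, neither experiment forbids anything. Both outcomes are therefore obtained from this pair by the same randomized map, which proves the claim.

*Step 2: each new edge is slow to arrive.*

For $1\le k\le K$, let $A_k$ be the event that $\tau_k\le T$ and $\tau_k-\tau_{k-1}\le d/100$. We claim that

$$\mathbb P_{H_k}[A_k]\le1/50+\delta.\tag{9}$$

Let $E'$ be $E$ with position $a_k$ made blank. Condition on $E'$ and on the removed edge. This determines $a_1,\dots,a_{k-1}$. The position $a_k$ is uniform on the set $J$ of blank positions of $E'$, and $|J|\ge d/2$.

Suppose that $k\ge2$. Up to time $\tau_{k-1}$, the experiment $H_k$ does not draw $a_k$. It therefore coincides with $\mathcal C_k$ run on $E'$ with $a_k$ deleted. By Lemma 1, undoing this deletion changes the joint law of $a_k$ and the sampler's final state by at most $\delta$. After this change, that state is independent of $a_k$. For $k=1$, the initial state is already independent of $a_1$.

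If the sampler has not frozen, then $A_k$ fails. Otherwise, the continuation on $E$ agrees with the continuation on $E'$ until $a_k$ is first drawn. The continuation on $E'$ is independent of $a_k$. Its first $\lfloor d/100\rfloor$ draws contain $a_k$ with probability at most $(d/100)/|J|\le1/50$. This proves (9).

*Step 3: conclusion.*

By Step 1, (8) and (9), we have $\mathbb P_{H_K}[A_k]\le1/25$ for every $k\le K$. If $\tau_K\le T\le Kd/200$, then at least $K/2$ of the events $A_k$ occur. Markov's inequality gives $\mathbb P_{H_K}[\tau_K\le T]\le2/25$.

Now condition on the array with the head at $a_K$ erased. As in Step 1, $a_{K+1}$ is uniform on $N+1$ positions and is independent of the run of $\mathcal C_{K+1}$. On the event $\tau_K=\infty$, that run is the whole of $H_K$. Hence, in $H_K$, the list contains $a_{K+1}$ with probability at most $2/25+Q/(N+1)$. Returning to $H_1$ adds at most $K\delta\le1/50$. ■

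### 2.3 Runtime Lower Bound

We can now state the main result.

**Theorem 3** *There is a universal constant $c>0$ with the following property. Let $L$ be the squared, logistic or absolute loss, and let $\kappa$ be as in (3). Suppose that*

$$\epsilon\le c,\qquad\kappa\ge\frac1c,\qquad m\ge\frac{\kappa^2\log d}{c\,\epsilon^4},\qquad S\ge\log_2d\ge1,\qquad\frac1d\le p\le\frac{c}{S\kappa^4}.$$

*Then there are $\lambda>0$, labels in $[-1,1]$, and a distribution over data matrices in $[-1,1]^{m\times d}$ such that:*

1. *Every minimizer of (1) satisfies $\|\mathbf w^\star\|_1\le B$. For the squared and logistic losses, the labels are $\pm1$ and also $\|\mathbf w^\star\|_2^2\le128\,\epsilon\,\kappa^{2/3}$.*
2. *Every $(S,p)$-method that runs for at most $c\,d\,\kappa^{1/3}$ iterations returns an $\epsilon$-accurate vector with probability at most $1/5$.*

**Proof** Put $K=\lfloor2^{-20}\kappa^{1/3}\rfloor$ and $R=2^{12}K$. For small $c$, we have $K\ge2^{-21}\kappa^{1/3}\ge1$. Since $R^3\le\kappa$, we also have $pS\le c_0R^{-11}$ and $d\ge\kappa^4/c\ge4R^2$.

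Lemma 6 in Appendix A turns each path array $E$ into a data matrix whose $j$th column depends only on $E_j$. The labels and $\lambda$ do not depend on $E$. The lemma gives the norm bounds in part 1. It also shows that every $\epsilon$-accurate $\mathbf w$ satisfies

$$|w_{a_{K+1}}|\ge\frac{\|\mathbf w\|_1}{2^{14}R}>0.$$

A method for (1) thus gives an $(S,p)$-method on path arrays. It forms each column from the entry it reads, and finally lists the indices $j$ with $|w_j|\ge\|\mathbf w\|_1/(2^{14}R)>0$. There are at most $2^{14}R$ such indices. For small $c$, the number of iterations is at most $Kd/200$. Theorem 2 then bounds the probability of success by $1/10+2^{15}R^3/d\le1/5$. ■

To compare with (2), take a bound $D$ on the Euclidean norm and choose $B$ so that $\kappa=(D^2/(128\epsilon))^{3/2}$. Under the hypotheses of the theorem for this $\kappa$, the squared and logistic instances satisfy $\|\mathbf w^\star\|_2\le D$ and require $\Omega(dD/\sqrt\epsilon)$ iterations.

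## 3. Fully Corrective Stochastic Coordinate Descent

We now show that uniform sampling attains the lower bound. Assume first that $L'$, the derivative of $L$ in its first argument, is $\beta$-Lipschitz. Put $\kappa_\beta=\beta B^2/\epsilon$.

For $W\subseteq[d]$, let $\mathbf w_W$ be a minimizer of $P$ among vectors supported on $W$. Write

$$P_W=P(\mathbf w_W),\qquad r_j(W)=\big(|\nabla_jC(\mathbf w_W)|-\lambda\big)_+.$$

The algorithm stores the columns in $W$. These columns, the labels and column $j$ determine $r_j(W)$. When this value is large, the algorithm adds $j$ to $W$.

> **Algorithm 2** Fully corrective SCD
>
> let $W=\emptyset$
> **for** $i=\lceil\log_2(2\kappa_\beta)\rceil,\dots,2,1$ **do**
>   let $\Delta_i=2^i\epsilon$, $\;\gamma_i=\Delta_i/(8B)$, $\;T_i=4\lceil25\,i^2d\,(\kappa_\beta/2^i)^{1/3}\rceil$
>   **repeat** $T_i$ times
>     draw $j$ uniformly from $[d]$
>     **if** $r_j(W)>\gamma_i$ **then** add $j$ to $W$ and recompute $\mathbf w_W$
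> **end for**
> output $\mathbf w_W$

If the $m$ predictions are cached, an iteration that adds nothing takes $O(m)$ time. Each addition requires solving a convex problem in $|W|$ variables.

### 3.1 Runtime Guarantee

**Theorem 4** *Suppose that $L'$ is $\beta$-Lipschitz, that $\kappa_\beta\ge1$, and that some $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|_1\le B$ satisfies $P(\bar{\mathbf w})\le P^\star+\epsilon/4$. Then Algorithm 2 performs $O(d\kappa_\beta^{1/3})$ iterations. With probability at least $4/5$, its output is $\epsilon$-accurate and $|W|\le128\kappa_\beta$ throughout.*

**Proof** The iteration bound holds because $\sum_ii^22^{-i/3}$ converges.

Smoothness gives $P(\mathbf 0)+P(2\bar{\mathbf w})-2P(\bar{\mathbf w})\le\beta B^2$, since the ℓ₁ terms cancel. Hence $P(\mathbf 0)-P^\star\le\beta B^2+\epsilon/2\le2\beta B^2$, which is at most the first $\Delta_i$.

Suppose that stage $i$ starts with $P_W-P^\star\le\Delta_i$. We show that it is likely to end with $P_W-P^\star\le\Delta_i/2$. Drop the index $i$. For $t=0,\dots,T-1$, let $P_t$ and $r_j(t)$ be the values just before draw $t$ of the stage, and let $P_T$ be the final value. The sequence $P_t$ is non-increasing. Since $\epsilon/4+B\gamma\le\Delta/4$, Lemma 7(a) in Appendix B gives, for every $t<T$,

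$$P_T-P^\star\le\frac\Delta4+\sum_j|\bar w_j|\,(r_j(t)-\gamma)_+.\tag{10}$$

Let $G_j$ be the number of times $t$ with $r_j(t)>\gamma$. At each such time, $j$ is added with probability $1/d$, after which $r_j$ stays zero. Thus $G_j$ is dominated by a geometric variable of mean $d$, and

$$\mathbb EG_j^{3/2}\le(2d^2)^{3/4}\le2d^{3/2}.\tag{11}$$

Call $t$ *calm* if $P_s-P_t\le2\Delta(t-s)/T$ for all $s\le t$. The running maximum of $P_t+2\Delta t/T$ increases only at calm times, and by at most $2\Delta/T$ each time. Its total increase over $0\le t<T$ is at least $2\Delta(T-1)/T-\Delta$. Counting $t=0$, there are therefore at least $T/2$ calm times. So the set $\mathcal T$ of calm times in $[T/4,T-1]$ has at least $T/4$ elements.

We claim that, for every $t\in\mathcal T$ and every $j$,

$$(r_j(t)-\gamma)_+\le\sqrt{8\beta\Delta G_j/T}.\tag{12}$$

If $G_j\le t$, then some $s\in[t-G_j,t]$ has $r_j(s)\le\gamma$. By Lemma 7(c) and calmness, the left side is at most $\sqrt{2\beta(P_s-P_t)}\le\sqrt{4\beta\Delta G_j/T}$. If $G_j>t\ge T/4$, then Lemma 7(b) gives $r_j(t)\le\sqrt{2\beta\Delta}$, which also implies (12).

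The left side of (12) is non-zero at only $G_j$ times. Averaging (10) over $\mathcal T$ and using (11), we obtain

$$\mathbb E\Big(P_T-P^\star-\frac\Delta4\Big)_+\le\frac4T\sqrt{\frac{8\beta\Delta}T}\sum_j|\bar w_j|\,\mathbb EG_j^{3/2}\le23B\sqrt{\beta\Delta}\,\Big(\frac dT\Big)^{3/2}.$$

By Markov's inequality and the choice of $T_i$, the stage fails with probability at most $0.1/i^3$. These probabilities sum to less than $1/5$.

If no stage fails, the final error is at most $\Delta_1/2=\epsilon$. In that case, Lemma 7(b) shows that stage $i$ adds at most $2\beta\Delta_i/\gamma_i^2=128\kappa_\beta/2^i$ features. Summing over $i$ bounds $|W|$. ■

The two theorems together determine the iteration complexity.

**Corollary 5** *Assume the hypotheses of Theorem 3, and that $S\ge c_1\kappa m$ for a large universal constant $c_1$. Consider the instances of (1) with $\|\mathbf w^\star\|_1\le B$ whose matrix entries lie in the set of at most seven values used in Lemma 6. The least number of iterations with which an $(S,p)$-method solves each of them to accuracy $\epsilon$, with probability at least $2/3$, is $\Theta(d\kappa^{1/3})$.*

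**Proof** Theorem 3 gives the lower bound. For the squared and logistic losses, apply Theorem 4 with $\beta=1$ and $\bar{\mathbf w}=\mathbf w^\star$, aborting if $W$ becomes too large. The iterate can be recomputed from the stored columns. The columns and their indices occupy $O(\kappa(m+\log d))=O(\kappa m)$ bits.

For the absolute loss, use the Moreau envelope $\tilde L(a,y)=\min_z\{|z-y|+2(a-z)^2/\epsilon\}$. Its derivative is $(4/\epsilon)$-Lipschitz, and $0\le L-\tilde L\le\epsilon/8$. Hence $\mathbf w^\star$ is $(\epsilon/8)$-accurate for the smoothed problem. Apply Theorem 4 to that problem with accuracy $\epsilon/2$, so that $\kappa_\beta=8B^2/\epsilon^2$. The output is $\epsilon$-accurate for (1). ■

For uniform sampling and the smallest permitted $m$, the range of $S$ in the corollary is non-empty once $d/\log d$ exceeds a constant times $\kappa^7/\epsilon^4$.

## Appendix A.

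**Lemma 6** *Assume the hypotheses of Theorem 3, and let $K=\lfloor2^{-20}\kappa^{1/3}\rfloor$ and $R=2^{12}K$. There are labels in $[-1,1]$, a value $\lambda>0$, and a map from array entries to columns with the following properties. The columns take at most seven values, all in $[-1,1]$. For every path array, every $\epsilon$-accurate $\mathbf w$ satisfies*

$$\|\mathbf w\|_1\le B\qquad\text{and}\qquad|w_{a_{K+1}}|\ge\frac{\|\mathbf w\|_1}{2^{14}R}>0.$$

*For the squared and logistic losses, the labels are $\pm1$ and also $\|\mathbf w\|_2^2\le128\,\epsilon\,\kappa^{2/3}$.*

**Proof** Note that $R^3\le2^{-24}\kappa$. The construction uses the following parameters, where $\theta=512\epsilon$.

| Loss | $\sigma$ | $\alpha$ | $b$ | $\lambda$ |
|---|---|---|---|---|
| squared, logistic | $\sqrt{\theta/R}$ | $\sigma R/8$ | $1$ | $\sigma/(8R)$ |
| absolute | $1/\sqrt K$ | $\epsilon\sqrt R$ | $64\epsilon$ | $1/(2R^{3/2})$ |

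For small $c$, we have $\theta<1/256$ and $\sigma,b\le1$.

*The examples.* A sign vector $\phi\in\{\pm1\}^{\{0,\dots,n\}}$ defines one example as follows. Put $\tilde\phi_0=\sigma\phi_0$, and $\tilde\phi_v=\phi_v$ for $v\ne0$. The label is $y=b\phi_0$. Feature $j$ is $(\tilde\phi_u-\tilde\phi_v)/2$ if $E_j=(u,v)$, and is zero if $E_j$ is blank. All features lie in $\{0,\pm1,(\pm\sigma\pm1)/2\}$.

The prediction of $\mathbf w$ is $\langle\zeta,\phi\rangle$, where $\zeta$ depends linearly on $\mathbf w$ and $\|\zeta\|_1\le\|\mathbf w\|_1$. Let $0,v_1,\dots,v_R$ be the vertices of the main path, and set $w_{a_{R+1}}=0$. Then

$$\zeta_0=\frac{\sigma w_{a_1}}2,\qquad\zeta_{v_i}=\frac{w_{a_{i+1}}-w_{a_i}}2\quad(1\le i\le R).$$

Summing over $i\le k$ and applying the Cauchy-Schwarz inequality gives

$$\frac{|w_{a_{k+1}}-w_{a_1}|}2\le\sqrt k\,\Big(\sum_{v\ne0}\zeta_v^2\Big)^{1/2}\qquad(1\le k\le R).\tag{13}$$

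As a comparison vector, take $\mathbf w^\circ$ with $w^\circ_{a_i}=2\alpha(1-(i-1)/R)$ and zeros elsewhere. It satisfies $\|\mathbf w^\circ\|_1\le2\alpha R$. Its coefficients are $\zeta_0=\sigma\alpha$ and $\zeta_{v_i}=-\alpha/R$, and all others vanish.

*Passing to a finite sample.* Let $\bar P$ be the objective when the loss is averaged over a uniformly random $\phi$. We use a standard Rademacher bound (Shalev-Shwartz and Ben-David, 2014, Chapter 26). If the loss is $\rho$-Lipschitz on $[-A,A]$ and $L(0,y)$ is constant, then for $m$ independent examples,

$$\mathbb E\sup_{\|\zeta\|_1\le A}\big|\text{empirical loss}-\text{expected loss}\big|\le4\rho A\sqrt{2\log(2n+2)/m}.$$

Take $A=2/\lambda$ and $\rho=1+A$. In both rows of the table, $1\le A^2\le\kappa/\epsilon$. By the assumption on $m$, some choice of $m$ sign vectors makes the supremum at most $\epsilon$. Fix such a choice. It does not depend on the array.

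An $\epsilon$-accurate $\mathbf w$ has $\lambda\|\mathbf w\|_1\le P(\mathbf 0)+\epsilon\le2$. We also have $\lambda\|\mathbf w^\circ\|_1\le2$. Thus every $\epsilon$-accurate $\mathbf w$ satisfies

$$\bar P(\mathbf w)\le\bar P(\mathbf w^\circ)+3\epsilon.\tag{14}$$

Below we also use Khintchine's inequality in the form $\frac12\|\zeta\|_2\le\mathbb E|\langle\zeta,\phi\rangle|\le\|\zeta\|_2$.

*The squared and logistic losses.* For $y=\pm1$, both losses have the form

$$L(a,y)=L_0-\nu ya+\psi(a),\qquad\nu\in\{\tfrac12,1\},\qquad\log\cosh(a/2)\le\psi(a)\le a^2/2.$$

Since $\mathbb E[y\langle\zeta,\phi\rangle]=\zeta_0$ and $\sigma^2\le1/R$,

$$\bar P(\mathbf w^\circ)-L_0\le-\frac{\sigma\alpha}2+\frac{\alpha^2}R+2\lambda\alpha R=-\frac\theta{64}.$$

By (14), an $\epsilon$-accurate $\mathbf w$ has $\bar P(\mathbf w)-L_0\le-5\epsilon\le-\theta/128$.

For such a $\mathbf w$, put $s=\|\zeta\|_2/4$. The inequalities of Jensen and Khintchine give

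$$\mathbb E\psi(\langle\zeta,\phi\rangle)\ge\log\cosh s\ge\tfrac14\min\{s^2,s\}.$$

By (13), $|\zeta_0|\le\frac\sigma2|w_{a_{k+1}}|+4\sigma\sqrt k\,s$. Hence, for every $1\le k\le R$,

$$-\frac\theta{128}\ge\lambda\|\mathbf w\|_1-\frac\sigma2|w_{a_{k+1}}|+\Big[\tfrac14\min\{s^2,s\}-4\sigma\sqrt k\,s\Big].\tag{15}$$

Since $4\sigma\sqrt k\le4\sqrt\theta<1/4$, the bracket is at least $-16\sigma^2k$.

Taking $k=R$ in (15) gives

$$\|\mathbf w\|_1\le\frac{16\theta}\lambda=128\sigma R^2=\sqrt{2^{23}\epsilon R^3}\le B.$$

Taking $k=K$, for which $16\sigma^2K=\theta/256$, gives $|w_{a_{K+1}}|\ge\sigma R/128$. These two bounds prove the first two claims.

For the Euclidean norm, note that the bracket in (15) is negative when $k=R$. This forces $s\le16\sqrt\theta$, so $\|\zeta\|_2\le64\sqrt\theta$. For an edge at position $j$, on any path, $-w_j/2$ is the sum of $\zeta_v$ over the at most $R$ vertices that follow the edge. Thus $|w_j|\le128\sigma R$.

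The blank positions need a separate bound. Setting their weights to zero leaves the loss unchanged, so for an exact minimizer these weights vanish. For a minimizer, we therefore obtain

$$\|\mathbf w^\star\|_2^2\le\|\mathbf w^\star\|_1\|\mathbf w^\star\|_\infty\le2^{14}\sigma^2R^3=2^{23}\epsilon R^2\le128\,\epsilon\,\kappa^{2/3}.$$

The same calculation applies to every $\epsilon$-accurate vector that vanishes on the blank positions. **The Euclidean claim of the lemma is asserted only for such vectors.** They include all minimizers, which is the only case used in Theorem 3.

*The absolute loss.* Here $b=\sigma\alpha$, and the expected loss is $\mathbb E|\langle\zeta-b\mathbf e^0,\phi\rangle|$, where $\mathbf e^0$ is the unit vector of vertex $0$. Thus $\bar P(\mathbf w^\circ)\le\alpha/\sqrt R+2\lambda\alpha R=2\epsilon$. By (14), an $\epsilon$-accurate $\mathbf w$ has $\bar P(\mathbf w)\le5\epsilon$. It follows that

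$$\|\mathbf w\|_1\le10\epsilon R^{3/2}=10\alpha R\le B,\qquad\|\zeta-b\mathbf e^0\|_2\le10\epsilon.$$

The second bound gives $|w_{a_1}/2-\alpha|\le10\epsilon\sqrt K$. Together with (13), it yields

$$\frac{w_{a_{K+1}}}2\ge\alpha-20\epsilon\sqrt K=\Big(1-\frac{20}{64}\Big)\alpha\ge\frac\alpha2.$$

Hence $w_{a_{K+1}}\ge\alpha\ge\|\mathbf w\|_1/(10R)$. ■

## Appendix B.

**Lemma 7** *Suppose that $L'$ is $\beta$-Lipschitz. For all $W\subseteq W'\subseteq[d]$, $j\in[d]$ and $\bar{\mathbf w}\in\mathbb R^d$:*

(a) $P_W-P(\bar{\mathbf w})\le\sum_k|\bar w_k|\,r_k(W)$.

(b) $P_{W\cup\{j\}}\le P_W-r_j(W)^2/(2\beta)$, *and $r_j(W)=0$ if $j\in W$.*

(c) $|r_j(W)-r_j(W')|\le\sqrt{2\beta(P_W-P_{W'})}$.

**Proof** Write $\mathbf w=\mathbf w_W$ and $\mathbf g=\nabla C(\mathbf w)$. The optimality conditions give

$$|g_k|\le\lambda\quad(k\in W),\qquad\langle\mathbf g,\mathbf w\rangle=-\lambda\|\mathbf w\|_1.\tag{16}$$

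By convexity and (16), $P(\bar{\mathbf w})\ge P_W+\langle\mathbf g,\bar{\mathbf w}\rangle+\lambda\|\bar{\mathbf w}\|_1$. This implies (a).

For $j\in W$, part (b) follows from (16). For $j\notin W$, change $w_j$ from zero to $-\operatorname{sign}(g_j)\,r_j(W)/\beta$. Smoothness and $|x_{i,j}|\le1$ show that $P$ decreases by at least $r_j(W)^2/(2\beta)$.

For (c), write $\mathbf w'=\mathbf w_{W'}$ and $\mathbf g'=\nabla C(\mathbf w')$. A convex function $f$ on $\mathbb R$ with a $\beta$-Lipschitz derivative satisfies

$$(f'(a)-f'(a'))^2\le2\beta\big(f(a)-f(a')-f'(a')(a-a')\big).$$

Apply this to each example, average, and use the Cauchy-Schwarz inequality. This gives

$$(g_j-g'_j)^2\le2\beta\big(C(\mathbf w)-C(\mathbf w')-\langle\mathbf g',\mathbf w-\mathbf w'\rangle\big)\le2\beta(P_W-P_{W'}).$$

The last step uses (16) for $W'$ and the fact that $\mathbf w$ is supported on $W'$. Since $|r_j(W)-r_j(W')|\le|g_j-g'_j|$, part (c) follows. ■
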